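\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}

\begin{document}
\title{On Optimal Learning of the Random Effects Distribution in Stochastic Differential Equations Observed with Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maitra and Bhattacharya (2014) studied the Bayesian posterior for $n$ stochastic differential equations ($SDE$'s) with a linear Gaussian random effect. Their paths are observed without error, either continuously or at $m\gg n$ times.

In this article each path is seen at $m$ equally spaced visits in a bounded time interval, with centred errors of finite variance and unknown law. The random effects range over a compact set, possibly infinite-dimensional, and may enter both coefficients nonlinearly. Under smoothness, ellipticity and a separation condition, we show that $(\log n)^A$ visits suffice to estimate their distribution at the Wasserstein rate $\log\log n/\log n$. In general, continuous error-free observation does not improve this rate. For function-valued effects and Gaussian errors, a power of $\log n$ visits is also necessary. When the diffusion coefficient is known, Dirichlet process posteriors attain the rate under prior mass conditions. For regular parametric families and a known error law, we prove posterior normality with a fixed, sufficiently large number of visits, and no information is lost if $m\to\infty$, however slowly.
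\end{abstract}

\section{Introduction}
\label{sec:intro}

In population studies, many individuals are each measured at a limited number of visits, and every measurement carries an error. When individual dynamics are described by $SDE$'s, the model is, for $i=1,\ldots,n$,
\begin{align}
dX_i(t)&=b(X_i(t),\phi_i)\,dt+\sigma(X_i(t),\phi_i)\,dW_i(t),\qquad X_i(0)=x^i\in\R^d,\label{eq:sde}\\
Y_{ij}&=X_i(jT_i/m)+e_{ij},\qquad j=1,\ldots,m.\label{eq:obs}
\end{align}
The individuals are independent, the $W_i$ are standard Wiener processes, and $x^i$ and $T_i$ are known. The random effects $\phi_i$ are independent of the $W_i$ and have a common distribution $G$ on a compact metric space $(\Omega,\varrho)$. We wish to learn $G$ from the vectors $Y_i=(Y_{i1},\ldots,Y_{im})$. The loss is the first order Wasserstein distance $\W$ associated with $\varrho$.

Put $a=\sigma\sigma^T$. Wherever $a$ is invertible, define
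\[
\eta=a^{-1}b,\qquad q=\sum_{j,l}a_{jl}\partial_j\eta_l+\eta\cdot a\eta,\qquad \omega_{jl}=\partial_j\eta_l-\partial_l\eta_j .
\]
Our assumptions are as follows, with $R$ a known constant.
\begin{itemize}
\item[(H1)]
\begin{enumerate}
\item[(i)] The functions $b$ and $\sigma$ are jointly continuous, locally Lipschitz in $x$, and satisfy $|b|+|\sigma|\le R(1+|x|)$.
\item[(ii)] On a bounded open cube $O$ we have $a\ge R^{-1}\mathrm{Id}$, and the weak $x$-derivatives of $b$ and $a$ up to order $k\ge 9d+4$ are bounded by $R$.
\item[(iii)] The $x^i$ lie in a closed cube $I\subset O$, and $R^{-1}\le T_i\le R$.
\end{enumerate}
\item[(H2)] Given $\phi_i$ and $X_i$, the errors $e_{ij}$ are independent, with laws $\nu_i(\cdot\,|X_i(jT_i/m))$. Each $\nu_i(\cdot\,|x)$ has mean zero and second moment at most $R(1+|x|^2)$. The kernel $\nu_i$ may be unknown, and may depend on $i$ and $\phi_i$.
\item[(H3)] With $J=(a,q,\omega)$, we have $\varrho(\varphi,\varphi')\le R\sup_{x\in I}|J(x,\varphi)-J(x,\varphi')|$ for all $\varphi,\varphi'\in\Omega$.
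\end{itemize}
The fields $q$ and $\omega$ are versions of the reciprocal characteristics of Krener (1988) and Clark (1991). Condition (H3) cannot simply be dropped. For $d=1$ and $\sigma=1$, the drifts $1$, $-1$ and $\tanh x$ all have $q=1$. Started from zero, an equal mixture of the first two has the same path law as the third (Rogers and Pitman, 1981).

In Section S-1 we verify (H3) for two examples.

\medskip\noindent\emph{Example A (finite-dimensional effects).} Here $\Omega\subset\R^p$ with the Euclidean metric. The map $\varphi\mapsto J(\cdot,\varphi)\in C(I)$ is $C^1$ near $\Omega$ and one-to-one, with one-to-one derivative. An instance is the Ornstein--Uhlenbeck model $dX=(\varphi_1-\varphi_2X)dt+\varphi_3dW$ with $\varphi_2,\varphi_3>0$.

\medskip\noindent\emph{Example B (function-valued effects).} Fix baseline coefficients $b_0,a_0$ with bounded derivatives of orders $1$ to $k$, where $a_0$ is bounded and uniformly elliptic. The random effect is the pair $\varphi=(b,a)$ itself, and $\sigma=a^{1/2}$. We require only that $b-b_0$ and $a-a_0$ vanish outside $I$, that their derivatives up to order $k$ be bounded by a fixed constant, and that $a\ge a_0/2$. The metric is $\varrho=\|b-b'\|_2+\|a-a'\|_\infty$.

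\medskip
Delattre, Genon-Catalot and Samson (2013) developed likelihood theory for (\ref{eq:sde}) with linear Gaussian effects, and Maitra and Bhattacharya (2014) gave its Bayesian counterpart. Both use error-free data and pass to discrete observations under the condition $m/n\to\infty$. The nonparametric theory of Comte, Genon-Catalot and Samson (2013), for a scalar linear effect, also uses error-free data. So does the high frequency theory of Delattre and Masuda (2025).

With measurement error there are many algorithms, for example those of Donnet and Samson (2008) and Whitaker et al.\ (2017). However, the review of Delattre (2021, Section 2.3) reports no available theoretical results, and we know of no later asymptotic theory for $G$ in this setting. Mohammadi, Santoro and Panaretos (2021) allow errors, but treat linear equations whose coefficients are common to all individuals.

We obtain the following results under (H1)--(H3).
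\begin{itemize}
\item $G$ can be estimated with risk of order $\log\log n/\log n+m^{-1/A}$, where $A$ depends only on $d$, without knowledge of the error laws (Theorem \ref{th:risk}).
\item Posteriors contract at this rate under a prior mass condition. We verify the condition for Dirichlet process priors in two model classes with known $\sigma$ (Theorem \ref{th:post}).
\item The first term is unavoidable as soon as the model contains a suitable segment of drifts. In Example B with Gaussian errors, attaining it requires a power of $\log n$ visits (Theorem \ref{th:lower}).
\item For regular parametric families, with a known error law and a common design, the posterior is asymptotically normal whenever $m$ exceeds a constant (Theorem \ref{th:bvm}).
\end{itemize}
The rate $\log\log n/\log n$ is that of Gaussian location mixtures on a bounded interval; see Wu and Yang (2020) and, for posteriors, Ohn and Lin (2020). Thus, in terms of rates, a population of arbitrary smooth drift and diffusion fields, seen through unknown noise, is no harder to learn than a population of normal means.

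Section \ref{sec:key} contains the main construction. Section \ref{sec:noniid} treats the non-$iid$ set-up, in which $x^i$ and $T_i$ vary with $i$. Section \ref{sec:iid} treats posterior normality in the $iid$ set-up, and Section \ref{sec:summary} is a discussion.

Throughout, $n\ge16$, and $C,c$ denote positive constants that do not depend on $n,m,i,\varphi$ or the error laws. We write $TV$ for total variation distance and $\mathcal K$ for Kullback--Leibler divergence.

\section{Recovering the random effects from noisy observations}
\label{sec:key}

All our upper bounds rest on the following result. It says that one noisy record yields a nearly unbiased estimate of a density which locates the individual's random effect to within $1/N$.

\begin{theorem}
\label{th:key}
Assume (H1)--(H3). There exist $A$, depending only on $d$, and constants $C,N_0$ with the following property. For every integer $N\ge N_0$ there are $D\le N$ and probability densities $K(\cdot\,|\varphi)$ on $[-\pi,\pi]^D$ such that:
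\begin{enumerate}
\item[(a)] With $K_G=\int K(\cdot\,|\varphi)\,G(d\varphi)$, we have $\W(G,G')\le C/N+C\|K_G-K_{G'}\|_1$ for all $G,G'$.
\item[(b)] If $m\ge N^A$, there are real statistics $Z_i(v)$, $v\in[-\pi,\pi]^D$, computed from $Y_i,x^i,T_i$ alone, with
\[
|Z_i(v)|\le N^{CN},\qquad \big\|\E[Z_i(\cdot)\,|\,\phi_i]-K(\cdot\,|\phi_i)\big\|_1\le 1/N .
\]
\end{enumerate}
\end{theorem}

Products of transition densities around small loops reveal $J$, and repeating loops produces polynomials in $J$. The difficulty is that these polynomials have exponentially large coefficients, whereas averaging the visits removes the noise only to polynomial accuracy in $N$. We therefore arrange the computation as a product of operators in which errors are amplified only polynomially.

After a translation and a dilation, we may assume $I\subset(0,1)^d$ and $[0,1]^d\subset O$. Fix a closed cube $O'\subset O$ whose interior contains $[0,1]^d$. Let $P_t$ be the transition semigroup for a given $\varphi$. We use the standard interior estimates for the forward and backward equations (Friedman, 1964; Bogachev et al., 2015, Chapter 6). For $0<t\le1$, the transition law has a density $p_t(x,\cdot)$ on $O'$, and
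\begin{equation}
\sup_{x\in\R^d,\,y\in O'}\big\{p_t(x,y)+\sqrt t\,|\nabla_yp_t(x,y)|\big\}\le Ct^{-d/2},\qquad
\sup_{O'}|\nabla P_tf|\le Ct^{-1/2}\sup_{\R^d}|f| .
\label{eq:interior}
\end{equation}
From now on, statements about points $y$ hold uniformly on compact subsets of the interior of $O'$.

\subsection{Transition densities around small loops}

Let $\gamma_y$ be the $N(0,a(y))$ density and put $w(y)=\gamma_y(0)$. Let $u$ and $v$ range over the zero vector and the $d$ coordinate vectors, and define
\[
\Gamma^{uv}(s,y)=s^{3d}\,p_{s^2}(y,y+su)\,p_{s^2}(y+su,y+sv)\,p_{s^2}(y+sv,y).
\]
Expansions of the following kind are classical; see Lorig, Pagliarani and Pascucci (2015). Their link with reciprocal characteristics appears in Albeverio and Marinelli (2004) and, on graphs, in Conforti and L\'eonard (2017).

\begin{lemma}
\label{lem:loop}
As $s\to0$, we have $s^dp_{s^2}(y+s\xi,y)=\gamma_y(\xi)+O(s)$ for bounded $\xi$, and
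\[
\Gamma^{uv}(s,y)=\Gamma_0^{uv}(y)+s\Gamma_1^{uv}(y)+s^2\Gamma_2^{uv}(y)+O(s^3).
\]
The coefficients are fixed smooth functions of $a,Da,D^2a,b,Db$ at $y$. Moreover,
\begin{equation}
\Gamma_0^{uv}=w^3e^{-u\cdot a^{-1}u-v\cdot a^{-1}v+u\cdot a^{-1}v},\qquad
\Gamma_2^{uv}=\bar\Gamma_2^{uv}+\tfrac12\Gamma_0^{uv}\Big(\sum_{j,l}u_jv_l\omega_{jl}-3q\Big),
\label{eq:gamma}
\end{equation}
where $\bar\Gamma_2^{uv}$ depends only on $a,Da,D^2a$.
\end{lemma}

\begin{proof}
We expand the kernel of $\mathcal L=\frac12a:D^2+b\cdot\nabla+V$. Here $\mathcal L$ is either the generator, for which $V=0$, or its conjugate by $e^f$ with $f$ smooth and compactly supported. Conjugation multiplies $p_t(x,y)$ by $e^{f(x)-f(y)}$, and so does not change $\Gamma^{uv}$.

Fix the terminal point $y$ and write $x=y+z$. With all coefficients evaluated at $y$, put
\[
A_0=\tfrac12a:D^2,\quad A_1=\tfrac12(z\cdot\nabla)a:D^2+b\cdot\nabla,\quad
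A_2=\tfrac14(z\cdot\nabla)^2a:D^2+((z\cdot\nabla)b)\cdot\nabla+V .
\]
We seek $g_l(t,z)=t^{(l-d)/2}(H_l\gamma_y)(z/\sqrt t)$, with $H_0=1$, such that
\[
(\partial_t-A_0)g_1=A_1g_0,\qquad(\partial_t-A_0)g_2=A_1g_1+A_2g_0 .
\]
These equations say that $\frac12(l+\xi\cdot\nabla-a:D^2)H_l$ equals a given polynomial in $\xi$. For $l=1,2$, this operator is triangular on polynomials, with positive diagonal. Hence there are unique polynomial solutions $H_1,H_2$, and they depend smoothly on the coefficients.

Multiply $g_0+g_1+g_2$ by a cutoff supported in $O'$ and equal to one near $y$, and apply $\partial_t-\mathcal L$. By Taylor's theorem, the result $\rho$ satisfies $|\rho(t,x)|\le Ct^{(1-d)/2}e^{-c|x-y|^2/t}$. By Duhamel's formula, the error of the approximation is at most
\[
\int_0^t\!\!\int p_{t-t'}(x,x')\,|\rho(t',x')|\,dx'\,dt'\le Ct^{(3-d)/2}.
\]
Here we use (\ref{eq:interior}) for $t'\le t/2$, and the supremum of $|\rho|$ for $t'>t/2$. Thus
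\begin{equation}
s^dp_{s^2}(y+s\xi,y)=\gamma_y(\xi)\{1+sH_1(\xi;y)+s^2H_2(\xi;y)\}+O(s^3).
\label{eq:expand}
\end{equation}
Taylor expansion in the three terminal points now gives every assertion except the formula for $\Gamma_2^{uv}$.

For that formula, choose $f$ so that $\tilde\eta=\eta-\nabla f$ vanishes at $y$ and has an antisymmetric derivative $\Xi$ there. The conjugated operator has drift $a\tilde\eta$, and its potential satisfies $V(y)=-q(y)/2$. Let $\bar H_l$ be the polynomials obtained with zero drift and potential. The equations for $H_l$ give
\[
H_1(\xi;x')-\bar H_1(\xi;x')=-\tilde\eta(x')\cdot\xi,\qquad H_2(\xi;y)-\bar H_2(\xi;y)=V(y),
\]
the second because $\Xi\xi\cdot\xi=0$. For a step from $x$ to $x'$, both within $O(s)$ of $y$, the drift and potential therefore add $\Xi(x'-y)\cdot(x'-x)+s^2V(y)+O(s^3)$ to the braces in (\ref{eq:expand}). Over the three steps these terms sum to $s^2(\Xi u\cdot v-3q/2)+O(s^3)$. Finally, $\Xi u\cdot v=\frac12\sum u_jv_l\omega_{jl}$.
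\end{proof}

Take a smooth function $\chi$ supported in $(0,1)^d$ and equal to one near $I$. Define
\[
\Phi^\varphi=\chi\,w^{12d+6}\,(\Gamma_0^{uv},\Gamma_2^{uv})_{u,v},\qquad \Lambda=(1-\nabla^2)^{2d+1}.
\]
The field $\Phi^\varphi$ has bounded derivatives up to order $k-2$. On $I$, its component $w^{12d+6}\Gamma_0^{00}=w^{12d+9}$ determines $w$. By (\ref{eq:gamma}), the entries of $a^{-1}$ are linear combinations of the $\log\Gamma_0^{uv}$. Then $q$ and $\omega$ are obtained from $\Gamma_2^{uv}$ and two derivatives of $a$. These operations are Lipschitz on the relevant ranges, so (H3) gives
\begin{equation}
\varrho(\varphi,\varphi')\le C\|\Phi^\varphi-\Phi^{\varphi'}\|_{C^2}.
\label{eq:recover}
\end{equation}

\subsection{Pinning the hidden path}

Fix an individual, condition on its random effect, and put $h=T_i/m$. Let $\mathcal B$ be the space of bounded measurable complex functions on $\R^d$ that are Lipschitz on $O'$. Its norm is the supremum norm plus the Lipschitz constant on $O'$. All operator norms refer to $\mathcal B$.

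To a bounded function $g$ of $l$ observations, associate the operator
\[
f\mapsto \E_x\big[g(Y_{i1},\ldots,Y_{il})\,f(X_i(lh))\big],
\]
whose \emph{duration} is $lh$. These are observable operators in the sense of Jaeger (2000). By (H2) and the Markov property, a product of such operators is associated with the product of their functions $g$, evaluated on consecutive blocks of observations.

We would like to use the rank-one operators
\[
S_{t,y}f=f(y)\,p_t(\cdot,y),\qquad t\in h\mathbb N,\ t\le1 .
\]
They can be approximated by pre-averaging, a device we take from Jacod et al.\ (2009).

\begin{lemma}
\label{lem:pin}
Let $r\le t$ be small and let $h\le r^{4d+8}$. There is a function $g$, with $|g|\le Cr^{-d}$ and not depending on $\varphi$ or $\nu_i$, whose operator $\tilde S_{t,y}$ has duration at most $3t$ and satisfies $\|\tilde S_{t,y}-S_{t,y}\|\le Crt^{-(d+2)/2}$.
\end{lemma}

\begin{proof}
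Let $\kappa$ be a smooth probability density on the unit ball, and put $\kappa_r=r^{-d}\kappa(\cdot/r)$. Let $\bar Y$ be the mean of the $l=\lceil r^{-2d-4}\rceil$ observations following time $t$, and take $g=\kappa_r(\bar Y-y)$. Then $lh\le2r^{2d+4}\le 2t$. We have $\tilde S_{t,y}=P_tU$, where, with the block now starting at time zero,
\[
Uf(x)=\E_x[\kappa_r(\bar Y-y)f(X_i(lh))].
\]
By (H1) and (H2), $\E_x|\bar Y-x|+\E_x|X_i(lh)-x|\le C(1+|x|)r^{d+2}$. It follows that
\[
\sup_x|Uf(x)-\kappa_r(x-y)f(x)|\le Cr\|f\| .
\]
Indeed, for $x$ in a fixed small ball around $y$, use the Lipschitz bounds on $\kappa_r$ and $f$. For other $x$ we have $\kappa_r(x-y)=0$, and Markov's inequality applies to the event $|\bar Y-x|\ge|x-y|/2$.

By (\ref{eq:interior}), $P_t$ maps bounded functions into $\mathcal B$ with norm at most $Ct^{-1/2}$. Writing $p_t(\cdot,z)=P_{t/2}p_{t/2}(\cdot,z)$, we also obtain
\[
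\|f(z)p_t(\cdot,z)-f(y)p_t(\cdot,y)\|\le Crt^{-(d+2)/2}\|f\|\qquad\text{for }|z-y|\le r .
\]
Integrating this against $\kappa_r(z-y)$ completes the proof.
\end{proof}

\subsection{Stability of long products}

An \emph{expression} $E$ is a noncommutative polynomial in the $S_{t,y}$ whose coefficients do not depend on $\varphi$ or $\nu_i$. Replacing each $S$ by $\tilde S$ gives an operator $\tilde E$. If every monomial has total duration at most $T_i$, then $(\tilde E1)(x^i)$ is the conditional expectation of a statistic.

Let $\delta$ bound all the errors $\|\tilde S-S\|$. A quantity is \emph{moderate} if it is at most $N^B$ for large $N$, with $B$ depending only on $d$. An expression is \emph{stable} if, for some such $B$, we have $\|E\|\le N^B$, and $\|\tilde E-E\|\le N^B\delta$ whenever $\delta\le N^{-B}$.

The operator $S_{t,y}$ is stable if $1/t$ is moderate. Stability is preserved by products of boundedly many factors, and by linear combinations whose absolute coefficients have a moderate sum.

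We say that $E$ \emph{leads from $y$ to $y'$ with multiplier $\mu$} if $Ef=f(y')\psi$ for some $\psi\in\mathcal B$ with $\psi(y)=\mu$. Thus $S_{t,y'}$ leads from $y$ to $y'$ with multiplier $p_t(y,y')$. Reading a product from left to right concatenates the steps and multiplies the multipliers.

\begin{lemma}
\label{lem:stable}
(a) Let $E$ be stable and lead from $y$ to $y$ with multiplier $\mu\in[-1,1]$. Let $P$ be a polynomial whose degree and supremum on $[-1,1]$ are moderate. Then $P(E)$ is stable, and $(P(E)f)(y)=P(\mu)f(y)$.

(b) For $l=1,\ldots,L$, let $E_l(v_l)$ lead from $y_{l-1}$ to $y_l$ with multiplier $\mu_l(v_l)$, where $v_l$ ranges over a measure space, possibly a single point. Suppose that, for some $M\ge1$,
\[
\int\|E_l\|\le M,\qquad s_l:=\int|\mu_l|\ge1/M,\qquad\int\|\tilde E_l-E_l\|\le\delta' .
\]
Then
\[
\int\|\tilde E_1\cdots\tilde E_L-E_1\cdots E_L\|\,dv_1\cdots dv_L\le M^2\{(1+M^3\delta')^L-1\}\prod_ls_l .
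\]
\end{lemma}

\begin{proof}
(a) Let $p\ge1$ bound the degree, and let $\mathcal C$ be the curve at distance $p^{-2}$ from $[-1,1]$. Markov's inequality for polynomials gives $\sup|P^{(j)}|\le p^{2j}\sup|P|$ on $[-1,1]$. Hence $|P|\le e\sup_{[-1,1]}|P|$ on $\mathcal C$. Since $E^2=\mu E$,
\[
(\lambda-E)^{-1}=\frac1\lambda+\frac{E}{\lambda(\lambda-\mu)},
\]
and this has moderate norm on and outside $\mathcal C$. For small $\delta$, a Neumann series shows that $(\lambda-\tilde E)^{-1}$ exists there too, and differs from $(\lambda-E)^{-1}$ by a moderate multiple of $\delta$. Cauchy's formula for $P(E)$ and $P(\tilde E)$ gives stability. The last assertion follows from $(Ef)(y)=\mu f(y)$.

(b) Divide $E_l$ and $\tilde E_l$ by $s_l$. The norm of a run of consecutive factors $E_l$ equals the norm of its first factor times the moduli of the later multipliers. Its integral is therefore at most $M^2$. Now expand the product of the $E_l+(\tilde E_l-E_l)$. A term with $j$ differences contains at most $j+1$ runs, so its integrated norm is at most $M^{2j+2}(M\delta')^j$. Sum over all terms with $j\ge1$.
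\end{proof}

\subsection{Measuring derivatives by loops}

Call a bounded field $F^\varphi(y)$ \emph{accessible} if for every $B$ there is $B'=B'(B,d)$ with the following property. For large $N$ and $h\le N^{-B'}$, some expression leads from $y$ to $y$ with a real multiplier within $N^{-B}$ of $F^\varphi(y)$, for every $\varphi$. This expression must have bounded degree, coefficient sum at most $N^{B'}$, and all its times $t$ in $[N^{-B'},N^{-2}]$. In particular, it is stable.

\begin{lemma}
\label{lem:access}
Every component of $\Lambda\Phi$ is accessible.
\end{lemma}

\begin{proof}
Products of accessible fields are accessible, and so are linear combinations with known bounded coefficients. In what follows, $s^2$ and $t$ are multiples of $h$ comparable to a large negative power of $N$.

The expression $s^dS_{s^2,y}$ has multiplier $w(y)+O(s)$. The expression $s^{3d}S_{s^2,y+su}S_{s^2,y+sv}S_{s^2,y}$ has multiplier $\Gamma^{uv}(s,y)$. By Lemma \ref{lem:loop},
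\[
\frac{\Gamma^{uv}(s,y)-2\Gamma^{uv}(2s,y)+\Gamma^{uv}(3s,y)}{2s^2}=\Gamma_2^{uv}(y)+O(s).
\]
So $w$, $\Gamma_0^{uv}$ and $\Gamma_2^{uv}$ are accessible.

Next, let $F$ be accessible with two bounded derivatives. Let $y'$ be $y$ shifted by $t$ in the $j$-th coordinate, and let $E_y,E_{y'}$ measure $F$ at these points to accuracy $t^2$. The expression
\[
t^{d-1}\big(S_{t,y'}E_{y'}S_{t,y}-E_yS_{t,y'}S_{t,y}\big)
\]
leads from $y$ to $y$ with multiplier
\[
t^dp_t(y,y')p_t(y',y)\{\partial_jF(y)+O(t)\}=w(y)^2\partial_jF(y)+O(\sqrt t).
\]
Hence $w^2\partial_jF$ is accessible. For $M\ge3$,
\[
\partial_j(w^MF)=w^{M-3}\{M(w^2\partial_jw)F+w(w^2\partial_jF)\},
\]
and the field in braces is accessible. By induction, all derivatives up to order $4d+2$ of $w^{12d+6}\Gamma_0^{uv}$ and $w^{12d+6}\Gamma_2^{uv}$ are accessible. Leibniz's rule takes care of the known factor $\chi$.
\end{proof}

\subsection{Verification of Theorem \ref{th:key}}

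\subsubsection{The densities and part (a)}

Put $Q=\lceil N^{1/(5d)}\rceil$ and $\mathcal G=Q^{-1}\{0,\ldots,Q-1\}^d$. An index $\alpha$ specifies a component $\Phi_\alpha$ of $\Phi$, a frequency $j\in\mathbb Z^d$ with $|j|_\infty<Q/2$, and a function $c_\alpha(y)$ equal to $\cos(2\pi j\cdot y)$ or $\sin(2\pi j\cdot y)$. There are $D\le CQ^d$ indices. Choose $C_0\ge2\sup|\Lambda\Phi|$ and define
\[
z_\alpha(\varphi)=\frac1{C_0Q^d}\sum_{y\in\mathcal G}c_\alpha(y)\Lambda\Phi_\alpha^\varphi(y),\qquad
\lambda_\alpha=1+4\pi^2|j|^2,\qquad N_\alpha=\lceil N\lambda_\alpha^{-d}\rceil .
\]
Then $|z_\alpha|\le1$ and $\sum_\alpha N_\alpha\le CN$.

Regard $\Lambda\Phi$ as a function on the unit torus. It has $k-4d-4\ge5d$ bounded derivatives, so its Fourier coefficients are $O(|j|^{-5d})$. Those with $|j|_\infty\ge Q/2$ are thus $O(1/N)$. The others differ from their discrete versions on $\mathcal G$ by at most $C\sum_{l\ne0}|j+Ql|^{-5d}\le C/N$. Inverting $\Lambda$ and using (\ref{eq:recover}), we obtain
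\begin{equation}
\varrho(\varphi,\varphi')\le C\sum_\alpha\lambda_\alpha^{-2d}|z_\alpha(\varphi)-z_\alpha(\varphi')|+C/N .
\label{eq:features}
\end{equation}

Let $K_\alpha$ be a Jackson kernel of degree at most $N_\alpha$. This is a nonnegative trigonometric polynomial with $\int_{-\pi}^\pi K_\alpha=1$ and $\int_{-\pi}^\pi|v|K_\alpha(v)\,dv\le C/N_\alpha$ (DeVore and Lorentz, 1993, Chapter 7). Set
\[
K(v|\varphi)=\prod_\alpha K_\alpha(v_\alpha-z_\alpha(\varphi)).
\]
If $V$ has this density on $[-\pi,\pi]^D$, then $\E|V_\alpha-z_\alpha|\le C/N_\alpha$. Hence
\begin{equation}
\E\sum_\alpha\lambda_\alpha^{-2d}|V_\alpha-z_\alpha(\varphi)|\le\frac CN\sum_\alpha\lambda_\alpha^{-d}\le\frac CN .
\label{eq:jackson}
\end{equation}
Couple $V\sim K_G$ and $V'\sim K_{G'}$ maximally, and draw $\phi\sim G$ and $\phi'\sim G'$ from their conditional laws given $V$ and $V'$. On the event $V=V'$, use (\ref{eq:features}) and (\ref{eq:jackson}). On its complement, use the boundedness of $\Omega$. This proves (a).

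\subsubsection{The statistics and part (b)}

\emph{Step 1: a factor at each grid point.} Fix $\alpha$ and an integer $l$ with $|l|\le N_\alpha$. For $y\in\mathcal G$, Lemma \ref{lem:access} gives an expression $E_y$ that measures $\Lambda\Phi_\alpha(y)/C_0$ to accuracy $N^{-9}$. Put $\beta=-lQ^{-d}c_\alpha(y)$. Let $P_y$ be the Taylor polynomial of $\mu\mapsto e^{\mathrm i\beta\mu}$ of degree
\[
p_\alpha=\lceil8(N_\alpha Q^{-d}+\log N)\rceil .
\]
Its error on $[-1,1]$ is at most $(e/8)^{p_\alpha}\le N^{-8}$. By Lemma \ref{lem:stable}(a), $P_y(E_y)$ is stable. Placing it before an expression that starts from $y$ multiplies the multiplier of that expression by
\[
\exp\{\mathrm i\beta\Lambda\Phi_\alpha(y)/C_0\}+O(N^{-8}).
\]

\emph{Step 2: travelling without bias.} Choose $\tau\in h\mathbb N$ with $N^{-11/10}\le\tau\le2N^{-11/10}$. Take a walk $x^i=y_0,y_1,\ldots,y_L$ in $[0,1]^d$ through every point of $\mathcal G$, with steps of length at most $\sqrt\tau$ and with $L\le CQ^dN^{11/20}$. We follow this walk and then retrace it. The transition densities along the way depend on $\varphi$ and must be cancelled.

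By Lemma \ref{lem:loop}, there is a constant $C_1$ such that $F_j=C_1^{-1}\tau^dS_{\tau,y_{j+1}}S_{\tau,y_j}$ leads from $y_j$ to $y_j$ with a multiplier $\mu_j\in[c,1]$. Put
\[
P_*(\mu)=\frac{1-(1-\mu^2)^p}{\mu},\qquad p=\lceil 8c^{-2}\log N\rceil .
\]
This polynomial is bounded by $p$ on $[-1,1]$. As the forward and backward moves between $y_j$ and $y_{j+1}$, take
\[
C_1^{-1}\tau^{d/2}P_*(F_j)S_{\tau,y_{j+1}}\qquad\text{and}\qquad\tau^{d/2}S_{\tau,y_j}.
\]
Both are stable. Their multipliers lie between two positive constants, and the product of the two is $\mu_jP_*(\mu_j)=1+O(N^{-8})$.

For each $y\in\mathcal G$, attach the factor from Step 1 to one move leaving $y$. Let $U_{\alpha l}$ be the product of the $2L$ moves. It leads from $x^i$ to $x^i$ with multiplier $e^{-\mathrm ilz_\alpha}+O(N^{-7})$. It is stable by Lemma \ref{lem:stable}(b), since the moduli of the multipliers have product at most two.

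\emph{Step 3: assembling the density.} Write $K_\alpha(v)=\sum_{|l|\le N_\alpha}\kappa_{\alpha l}e^{\mathrm ilv}$, where $|\kappa_{\alpha l}|\le1$. The expression
\[
U_\alpha(v_\alpha)=\sum_l\kappa_{\alpha l}e^{\mathrm ilv_\alpha}U_{\alpha l}
\]
is stable and leads from $x^i$ to $x^i$ with multiplier $K_\alpha(v_\alpha-z_\alpha)+O(N^{-6})$. The integral of the modulus of this multiplier is $1+O(N^{-6})$.

Let $U(v)=\prod_\alpha U_\alpha(v_\alpha)$, in any fixed order. Then $(U(v)1)(x^i)$ is within $O(N^{-5})$ of $K(v|\varphi)$ in $L^1(dv)$. A second application of Lemma \ref{lem:stable}(b) gives
\begin{equation}
\int\big|(\tilde U(v)1)(x^i)-K(v|\varphi)\big|\,dv\le CN^{-5}+N^B\delta\qquad\text{for }\delta\le N^{-B}.
\label{eq:bias}
\end{equation}
The stability rules have been nested a bounded number of times, so $B$ depends only on $d$. In Lemma \ref{lem:pin}, take $r$ to be a sufficiently large negative power of $N$. The right side of (\ref{eq:bias}) is then at most $1/N$. All requirements on $h$ are met if $m\ge N^A$, for a suitable $A=A(d)$.

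\emph{Step 4: duration and size.} The degree of $U(v)$ is at most
\[
C\sum_\alpha\big(Q^dp_\alpha+L\log N\big)\le C\big(N+N^{2/5+11/20}\log N\big)\le CN .
\]
Each factor $\tilde S$ has duration at most $3\tau$. Every monomial therefore has duration at most $CN^{-1/10}\le T_i$. So $(\tilde U(v)1)(x^i)$ is the conditional expectation of a statistic, whose real part we call $Z_i(v)$.

The coefficient sums of $P_y$ and $P_*$ are at most $e^{p_\alpha}$ and $2^p$. Those of $E_y$ and $F_j$ are moderate. Consequently $U(v)$ has coefficient sum at most $N^{CN}$. Each factor $\tilde S$ contributes a weight bounded by the moderate quantity $Cr^{-d}$. Thus $|Z_i(v)|\le N^{CN}$, which completes the proof of Theorem \ref{th:key}. \qed

\section{Consistency and optimal rates in the non-$iid$ set-up}
\label{sec:noniid}

With $A$ as in Theorem \ref{th:key}, put
\[
\epsilon_{n,m}=\frac{\log\log n}{\log n}+m^{-1/A}.
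\]

\subsection{Estimation under unknown error laws}

Fix $\gamma'\in(0,1)$, and let $N$ be the integer part of $\min\{c\log n/\log\log n,\,m^{1/A}\}$. If $N<N_0$, then $\epsilon_{n,m}$ is bounded below and the upper bounds of this section are trivial. Otherwise, put $H=(2\pi)^DN^{CN}$. For small $c$ we have $2NH\le n^{\gamma'/2}$.

Let $\bar Z=n^{-1}\sum_iZ_i$. Theorem \ref{th:key}(b) gives $\|\E\bar Z-K_G\|_1\le1/N$ and $\E\|\bar Z-\E\bar Z\|_1\le H/\sqrt n\le1/N$. Changing one individual changes $\|\bar Z-\E\bar Z\|_1$ by at most $2H/n$. By the bounded differences inequality,
\begin{equation}
\mathbb P_G\big(\|\bar Z-K_G\|_1>3/N\big)\le\exp(-n^{1-\gamma'}),
\label{eq:conc}
\end{equation}
for all $G$ and all error laws satisfying (H2).

Let $\hat G_n$ minimize $\|\bar Z-K_G\|_1$, up to $1/N$, over a countable dense set of distributions. Then $\E\|K_{\hat G_n}-K_G\|_1\le5/N$. Theorem \ref{th:key}(a) now yields our first statistical conclusion.

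\begin{theorem}
\label{th:risk}
Under (H1)--(H3), the estimator $\hat G_n$ satisfies $\E_G\W(\hat G_n,G)\le C\epsilon_{n,m}$, uniformly over all distributions $G$ on $\Omega$ and all error laws satisfying (H2). In particular, it is consistent whenever $n,m\to\infty$. Its risk is $O(\log\log n/\log n)$ if $m\ge(\log n)^A$.
\end{theorem}

\subsection{Contraction of the Bayesian posterior distribution}

Suppose now that the individuals share an error kernel $\nu$, which does not depend on $\varphi$ and has a Lebesgue density. Let $\Pi$ be a prior on $(G,\nu)$ concentrated on such kernels satisfying (H2), and let $\Pi_n$ be the posterior. Write $(G_0,\nu_0)$ for the truth, and $\mathcal K_i(G,\nu)$ for the divergence from the true law of $Y_i$ to its law under $(G,\nu)$. We assume the following.
\begin{itemize}
\item[(H4)] For some $\gamma\in(0,1)$ and all large $n$, the set $\mathcal U_n=\{n^{-1}\sum_i\mathcal K_i\le n^{-\gamma}\}$ has prior probability at least $\exp(-n^{1-\gamma})$.
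\end{itemize}

We follow the testing method of Schwartz; see Ghosal and van der Vaart (2017). Take $\gamma'=\gamma/4$, and reject $G_0$ when $\|\bar Z-K_{G_0}\|_1>3/N$. For large $M$, Theorem \ref{th:key}(a) shows that $\W(G,G_0)>M\epsilon_{n,m}$ implies $\|K_G-K_{G_0}\|_1>6/N$. By (\ref{eq:conc}), both error probabilities of this test are at most $\exp(-n^{1-\gamma/4})$, uniformly in $\nu$.

The absolute log-likelihood ratio of $Y_i$ has mean at most $\mathcal K_i+\sqrt{2\mathcal K_i}$. On $\mathcal U_n$, these means sum to at most $Cn^{1-\gamma/2}$. By the inequalities of Jensen and Markov, the likelihood ratio integrated against $\Pi$ is therefore at least $\Pi(\mathcal U_n)\exp(-n^{1-\gamma/3})$, outside an event of probability $O(n^{-\gamma/6})$. Hence
\begin{equation}
\E\,\Pi_n\big(\W(G,G_0)>M\epsilon_{n,m}\big)\le Cn^{-\gamma/6}+2\exp\big(n^{1-\gamma}+n^{1-\gamma/3}-n^{1-\gamma/4}\big)\to0 .
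\label{eq:post}
\end{equation}

\subsubsection{Verification for Dirichlet process priors}

Consider the following conditions, in which $B$ is any constant.
\begin{itemize}
\item[(H5)]
\begin{enumerate}
\item[(i)] The coefficient $\sigma$ does not depend on $\varphi$, and one of two cases holds. In the first, $\Omega\subset\R^p$ is Euclidean and $b(x,\varphi)-b(x,\varphi')=\sigma(x)u(x,\varphi,\varphi')$ with $|u|\le R(1+|x|)|\varphi-\varphi'|$. In the second, $\Omega$ is the class of Example B with $a=a_0$.
\item[(ii)] $G$ has a Dirichlet process prior. For $0<\zeta<1$, its base measure gives mass at least $\exp(-B\zeta^{-B})$ to every ball of radius $\zeta$ centred in the support of $G_0$.
\item[(iii)] Either $\nu_0$ is known, or $m=n^{o(1)}$ and $\nu$ has an independent prior that gives mass at least $\exp(-B\zeta^{-B})$ to $\{\sup_x\mathcal K(\nu_0(\cdot|x),\nu(\cdot|x))\le\zeta\}$ for $0<\zeta<1$.
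\end{enumerate}
\end{itemize}
In both cases of (i), $\Omega$ has polynomial metric entropy. A mixture of uniform laws on successively finer nets therefore satisfies (ii) for every $G_0$. Condition (iii) allows, for instance, Gaussian errors of unknown variance.

We first find a distance $\mathcal D$ with two properties. The average divergence between the \emph{path} laws under $G_0$ and $G$ is at most $C\mathcal D(G_0,G)$. Also, $G_0$ is within $C\zeta$ of a measure $L^{-1}\sum_{j\le L}\delta_{\varphi_j}$ with atoms in its support, where $L=\lceil\zeta^{-C}\rceil$.

In the first case, take $\mathcal D=\W$. By Girsanov's theorem, the divergence between the path laws for $\varphi$ and $\varphi'$ is at most $C|\varphi-\varphi'|^2$. Joint convexity gives the first property. For the second, divide $\Omega$ into cells of diameter $\zeta$ and round their masses to multiples of $1/L$.

In the second case, let $f_{i,G}$ be the density of the $i$-th path with respect to its law under the drift $b_0$. Put $\mathcal D^2=n^{-1}\sum_i\|f_{i,G}-f_{i,G'}\|_2^2$. Since $\sigma^{-1}(b-b_0)$ is bounded, Girsanov's formula shows that each positive or negative moment of $f_{i,G}$ is uniformly bounded. The inequality $\log x\le x-1$ and H\"older's inequality give the first property. The empirical measure of $L$ draws from $G_0$ has $\E\mathcal D^2\le C/L$, which gives the second (this is Maurey's argument). Girsanov's formula and interpolation also give
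\[
\mathcal D(\delta_\varphi,\delta_{\varphi'})\le C\|b-b'\|_\infty\le C\varrho(\varphi,\varphi')^{2/(d+2)}.
\]

Now use the stick-breaking representation of Sethuraman (1994). For each $j\le L$, require the $j$-th stick fraction to be within $L^{-3}$ of $1/(L-j+1)$, and the $j$-th atom to be within $\zeta^{d+2}$ of $\varphi_j$. The first $L$ weights then differ from $1/L$ by at most $1/L$ in total, so $\mathcal D(G,G_0)\le C\zeta$. These requirements are independent. For small $\zeta$, their joint prior probability is at least $\exp(-\zeta^{-C})$.

Finally, by the chain rule and data processing, $\mathcal K_i$ is at most the divergence between the path laws plus $m\sup_x\mathcal K(\nu_0(\cdot|x),\nu(\cdot|x))$. The last term vanishes if $\nu_0$ is known. Otherwise it is at most $\zeta$ with prior probability at least $\exp\{-B(m/\zeta)^B\}$. Taking $\zeta=cn^{-\gamma}$ with $\gamma$ small gives (H4). We have thus proved the following.

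\begin{theorem}
\label{th:post}
Assume (H1)--(H3), with a common error kernel as above, and either (H4) or (H5). Then, for some constant $M$,
\[
\E_{G_0,\nu_0}\,\Pi_n\big(\W(G,G_0)>M\epsilon_{n,m}\,\big|\,Y_1,\ldots,Y_n\big)\to0\qquad\text{as }n\to\infty .
\]
In particular, the posterior is consistent if $m\to\infty$, and contracts at the rate $\log\log n/\log n$ if $m\ge(\log n)^A$.
\end{theorem}

\subsection{Optimality of the rate and the need for many visits}

We use Le Cam's two-point bound. If the laws of each individual's data under $G_+$ and $G_-$ are within $1/(2n)$ in total variation, then every estimator has risk at least $\W(G_+,G_-)/4$ at one of them.

\subsubsection{The number of individuals}

Say that $\Omega$ \emph{contains a segment} if it contains points $\varphi_s$, $0\le s\le1$, with a common $\sigma$, such that
\[
b(\cdot,\varphi_s)=b(\cdot,\varphi_0)+s\sigma u\quad\text{with $u$ bounded},\qquad\varrho(\varphi_s,\varphi_{s'})\ge c|s-s'| .
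\]
This holds in Example B, and in the Ornstein--Uhlenbeck model when $\Omega$ has an interior point. We match moments, as in Wu and Yang (2020). Define probability measures with disjoint supports by
\[
G_+-G_-=2^{1-N}\sum_{l=0}^N(-1)^l\binom Nl\delta_{\varphi_{l/N}} .
\]
Then $\W(G_+,G_-)\ge c/N$, and $G_+-G_-$ annihilates polynomials in $s$ of degree below $N$.

The likelihood ratio of $\varphi_s$ to $\varphi_0$ is $\exp(sM-s^2\langle M\rangle/2)$, where $M=\int_0^{T_i}u(X_i)\cdot dW_i$ and $\langle M\rangle\le C$. It is entire in $s$, with $L^1$ norm at most $e^{C|s|^2}$. By Cauchy's estimate on $|s|=\sqrt N$, its $l$-th Taylor coefficient has $L^1$ norm at most $e^{CN}N^{-l/2}$. Summing over $l\ge N$, the two path laws are within $(C/N)^{N/2}$ in total variation. This is below $1/(2n)$ when $N$ is a large multiple of $\log n/\log\log n$.

\subsubsection{The number of visits}

Consider Example B with $a=a_0$, $x^i=x$, $T_i=T$ and standard normal errors. We count dimensions, in the spirit of Mandache (2001).

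Let $V=(X(jT/m)-x)_{j\le m}\in\R^{md}$. Since $\sigma$ is bounded, Gronwall's inequality shows that $\sup_{t\le T}|X(t)-x|$ has Gaussian tails, uniformly in $\varphi$. With $\rho^2=Cm\log n$, we therefore have $\mathbb P_\varphi(|V|>\rho)\le n^{-2}$.

Given $V$, the density of the observations minus $x$, relative to the standard normal law, is $\sum_\kappa V^\kappa\mathrm{He}_\kappa/\kappa!$. Here the $\mathrm{He}_\kappa$ are the Hermite polynomials. Put $p=\lceil8\rho^2\rceil$. If $|V|\le\rho$, the terms of degree above $p$ have squared $L^2$ norm
\[
\sum_{l>p}|V|^{2l}/l!\le e^{-p}\le n^{-4}.
\]
Suppose that $G_+$ and $G_-$ give the same values to $\E[V^\kappa\mathbf 1_{\{|V|\le\rho\}}]$ for all $|\kappa|\le p$. Then the two laws of $Y_1$ are within $2n^{-2}\le 1/(2n)$ in total variation.

Together with equality of total masses, these are at most $(p+1)^{md}+1\le\exp\{Cm\log(m\log n)\}$ linear conditions. On the other hand, for small $\epsilon$ the class contains $\exp(c\epsilon^{-d/k})$ drifts at mutual $L^2$ distance at least $\epsilon$. This follows from disjoint bumps and the Varshamov--Gilbert bound (Tsybakov, 2009, Section 2.6).

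Take $\epsilon=c\{m\log(m\log n)\}^{-k/d}$, so that the drifts outnumber the conditions. Some nonzero signed measure on these drifts then satisfies all the conditions. Its normalized positive and negative parts have disjoint supports, so $\W(G_+,G_-)\ge\epsilon$. The two constructions give the following.

\begin{theorem}
\label{th:lower}
Assume (H1) and (H2), with a known error kernel that does not depend on $\varphi$. Let $r_{n,m}=\inf_{\hat G}\sup_G\E_G\W(\hat G,G)$.
\begin{enumerate}
\item[(a)] If $\Omega$ contains a segment, then $r_{n,m}\ge c\log\log n/\log n$. This remains true if the paths are observed continuously and without error.
\item[(b)] In Example B, with $x^i=x$, $T_i=T$ and standard normal errors, $r_{n,m}\ge c\{m\log(m\log n)\}^{-k/d}$. This remains true if $a=a_0$ is known.
\end{enumerate}
In the setting of (b), the optimal rate $\log\log n/\log n$ is therefore attained if $m\ge(\log n)^A$, and only if $m\ge(\log n)^{d/k-o(1)}$.
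\end{theorem}

\section{Asymptotic normality of the Bayesian posterior in the $iid$ set-up}
\label{sec:iid}

Let $x^i=x$ and $T_i=T$, and let the error kernel be known and free of $i$ and $\varphi$. Both $b$ and $\sigma$ may depend on $\varphi$. Suppose that $G_\theta(d\varphi)=g(\varphi,\theta)\mu(d\varphi)$, with true value $\theta_0$.

\subsection{Regularity conditions}

\begin{itemize}
\item[(H6)]
\begin{enumerate}
\item[(i)] The parameter $\theta$ ranges over a compact convex Euclidean set with $\theta_0$ in its interior. The prior has a density that is positive and continuous at $\theta_0$.
\item[(ii)] The function $\log g$ is three times continuously differentiable in $\theta$, with derivatives bounded uniformly in $(\varphi,\theta)$.
\item[(iii)] $G_\theta\ne G_{\theta_0}$ for $\theta\ne\theta_0$, and the components of $\nabla_\theta g(\cdot,\theta_0)$ are linearly independent in $L^1(\mu)$.
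\end{enumerate}
\end{itemize}
These conditions concern only the prior and the family $G_\theta$. They allow, for example, normal random effects truncated to a box. Identifiability from the data and nonsingularity of the information are not assumed; they will follow from Theorem \ref{th:key}.

\subsection{Verification of posterior normality}

Let $TV_m(G,G')$ be the total variation distance between the laws of $Y_1$. For $N\ge N_0$ and $m\ge N^A$, Theorem \ref{th:key} gives
\[
\W(G,G')\le C/N+N^{CN}\,TV_m(G,G').
\]
Apply this to the normalized positive and negative parts of $G_\theta-G_{\theta_0}$, whose common mass is at most $C|\theta-\theta_0|$. Both distances are homogeneous in the difference of the measures, $\W$ by Kantorovich duality. Therefore
\[
\W(G_\theta,G_{\theta_0})\le C|\theta-\theta_0|/N+N^{CN}\,TV_m(G_\theta,G_{\theta_0}).
\]
In the Kantorovich norm, the map $\theta\mapsto G_\theta-G_{\theta_0}$ is $C^1$, has a one-to-one derivative at $\theta_0$, and vanishes only there. By compactness, the left side is at least $c|\theta-\theta_0|$. Fix $N$ large and put $m_0=\lceil N^A\rceil$. Then
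\begin{equation}
TV_m(G_\theta,G_{\theta_0})\ge c|\theta-\theta_0|\qquad\text{for all $\theta$ and all }m\ge m_0 .
\label{eq:ident}
\end{equation}

The likelihood ratio of one individual is $\E_{\theta_0}[g(\phi_1,\theta)/g(\phi_1,\theta_0)\,|\,Y_1]$. By (H6)(ii), its logarithm has three derivatives bounded uniformly in $m$ and the data. By (\ref{eq:ident}) and Pinsker's inequality, the Kullback--Leibler divergence is at least $c|\theta-\theta_0|^2$. Hence the Fisher information $\mathcal I_m$ at $\theta_0$ satisfies $c\,\mathrm{Id}\le\mathcal I_m\le C\,\mathrm{Id}$ for $m\ge m_0$.

Let $\ell_n$ be the log-likelihood ratio of the sample, and put $\Delta_n=n^{-1/2}\nabla\ell_n(\theta_0)=O_P(1)$. By Taylor's theorem and Chebyshev's inequality, uniformly in $m\ge m_0$,
\[
\ell_n(\theta_0+u/\sqrt n)=u\cdot\Delta_n-\tfrac12u\cdot\mathcal I_mu+O_P(n^{-1/2})|u|^2+O(|u|^3/\sqrt n).
\]
For a small fixed $\delta$, with probability tending to one, this is at most $u\cdot\Delta_n-c|u|^2$ for all $|u|\le\delta\sqrt n$.

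The functions $\ell_n/n$ are uniformly Lipschitz. Chebyshev's inequality on a finite net thus gives $\sup_{|\theta-\theta_0|\ge\delta}\ell_n(\theta)\le-cn$ with probability tending to one. So the region $|u|>M$ contributes negligibly to the posterior for large $M$, while on $|u|\le M$ the quadratic approximation is uniform. This proves asymptotic normality in total variation.

Finally, let $\dot\ell_\infty=\E_{\theta_0}[\nabla\log g(\phi_1,\theta_0)\,|\,X_1]$ be the score of the whole path, with covariance $\mathcal I_\infty$. The score of $Y_1$ is $\E_{\theta_0}[\dot\ell_\infty|Y_1]$. Bounded Lipschitz functions of finitely many values $X_1(t)$ are dense in $L^2$. As $m\to\infty$, each such value is recovered in probability by averaging the $\lceil\sqrt m\rceil$ nearest observations. Hence $\E_{\theta_0}[\dot\ell_\infty|Y_1]\to\dot\ell_\infty$ in $L^2$, and $\mathcal I_m\to\mathcal I_\infty$. This establishes our last result.

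\begin{theorem}
\label{th:bvm}
Assume the $iid$ set-up of this section, with a known error kernel, and conditions (H1)--(H3) and (H6). There is $m_0$ such that, for every sequence $m=m_n\ge m_0$, bounded or not,
\[
TV\Big(\Pi_n\big(\sqrt n(\theta-\theta_0)\in\cdot\,\big|\,Y_1,\ldots,Y_n\big),\ N\big(\mathcal I_m^{-1}\Delta_n,\mathcal I_m^{-1}\big)\Big)\to0
\]
in probability under $\theta_0$. If $m_n\to\infty$, however slowly, the covariance converges to $\mathcal I_\infty^{-1}$, its value under continuous error-free observation.
\end{theorem}

\section{Summary and discussion}
\label{sec:summary}

Under (H1)--(H3), the random effects distribution of an $SDE$ model can be learned from noisy discrete records with no relation between $m$ and $n$. In regular parametric families with a known error law, a fixed number of visits gives $\sqrt n$ posterior normality. Without a parametric form, a power of $\log n$ visits gives the rate $\log\log n/\log n$. For function-valued effects with Gaussian errors, a bounded number of visits cannot do better than $(\log\log n)^{-k/d}$.

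The results have several limitations. We have not determined the exact power of $\log n$ that is needed. The exponent $A$ and the smoothness threshold $9d+4$ are not optimized, and the statistics $Z_i$ are tools for the proofs, not practical procedures. Compactness of $\Omega$ excludes untruncated Gaussian effects. We require time-homogeneous coefficients, equally spaced visits, and noisy observation of every coordinate. Lastly, Theorems \ref{th:risk} and \ref{th:bvm} allow a random diffusion coefficient, but we have verified (H4) for Dirichlet process priors only when $\sigma$ is known.

\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section*{S-1\quad Verification of the separation condition in the examples}

\subsection*{Example A}

A one-to-one $C^1$ map with one-to-one derivative has a Lipschitz inverse on the image of a compact set. This gives (H3), after enlarging $R$. In the Ornstein--Uhlenbeck model,
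\[
a=\varphi_3^2,\qquad q=-\varphi_2+(\varphi_1-\varphi_2x)^2/\varphi_3^2 .
\]
Thus $\varphi$ is a smooth function of $a$ and of the coefficients of $x^2$ and $x$ in $q$.

\subsection*{Example B}

For two elements of $\Omega$, put $u=\eta-\eta'$, which vanishes outside $I$. Then $\operatorname{curl}u=\omega-\omega'$ and
\[
q-q'=\operatorname{div}(au)+\beta\cdot u+O(\|a-a'\|_\infty),\qquad\beta=a(\eta+\eta')-\operatorname{div}a .
\]
It therefore suffices to prove, uniformly over the class, that
\[
\|u\|_2\le C\big(\|\operatorname{div}(au)+\beta\cdot u\|_2+\|\operatorname{curl}u\|_2\big).\tag{S.1}
\]

We use the standard div--curl argument. Apply the identity
\[
|\xi|^2\,\hat v\cdot\bar{\hat u}=(\xi\cdot\hat v)(\xi\cdot\bar{\hat u})+\sum_{j<l}(\xi_j\hat v_l-\xi_l\hat v_j)(\xi_j\bar{\hat u}_l-\xi_l\bar{\hat u}_j)
\]
to the Fourier transforms of $u$ and $v=au$. Add $\hat v\cdot\bar{\hat u}$ to both sides, divide by $1+|\xi|^2$, and integrate. Ellipticity and the Cauchy--Schwarz inequality give
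\[
\|u\|_2\le C\big(\|u\|_{H^{-1}}+\|\operatorname{div}(au)\|_{H^{-1}}+\|\operatorname{curl}u\|_{H^{-1}}\big).\tag{S.2}
\]

Suppose that (S.1) fails along a sequence $(u_l,a_l,\beta_l)$, normalized so that $\|u_l\|_2=1$. Passing to a subsequence, $u_l\to u$ weakly in $L^2$, and $a_l\to a$ and $\beta_l\to\beta$ uniformly on a ball containing $I$. The limit vanishes outside $I$ and satisfies $\operatorname{curl}u=0$ and $\operatorname{div}(au)+\beta\cdot u=0$.

If $d=1$, this is a linear ordinary differential equation, so $u=0$. If $d\ge2$, the complement of $I$ is connected, so $u=\nabla f$ for some $f\in H^1$ vanishing outside $I$. This $f$ solves $\operatorname{div}(a\nabla f)+\beta\cdot\nabla f=0$ with zero boundary values. The weak maximum principle (Gilbarg and Trudinger, 2001, Theorem 8.1) again gives $u=0$.

By Rellich's theorem, $u_l$ and $\beta_l\cdot u_l$ then tend to zero in $H^{-1}$. So the right side of (S.2) tends to zero, contradicting $\|u_l\|_2=1$. This proves (S.1), and with it (H3).

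\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Albeverio, S. and Marinelli, C. (2004). On the reconstruction of the drift of a diffusion from transition probabilities which are partially observed in space. arXiv:math/0411008.

Bogachev, V. I., Krylov, N. V., R\"ockner, M. and Shaposhnikov, S. V. (2015). \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society.

Clark, J. M. C. (1991). A local characterization of reciprocal diffusions. In \emph{Applied Stochastic Analysis}. Gordon and Breach.

Comte, F., Genon-Catalot, V. and Samson, A. (2013). Nonparametric estimation for stochastic differential equations with random effects. \emph{Stochastic Process. Appl.} 123.

Conforti, G. and L\'eonard, C. (2017). Reciprocal classes of random walks on graphs. \emph{Stochastic Process. Appl.} 127.

Delattre, M. (2021). A review on asymptotic inference in stochastic differential equations with mixed effects. \emph{Jpn. J. Stat. Data Sci.} 4. arXiv:2009.07516.

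Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. \emph{Scand. J. Stat.} 40.

Delattre, M. and Masuda, H. (2025). Quasi-likelihood inference for SDE with mixed-effects observed at high frequency. arXiv:2508.17910.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Donnet, S. and Samson, A. (2008). Parametric inference for mixed models defined by stochastic differential equations. \emph{ESAIM Probab. Stat.} 12.

Friedman, A. (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.

Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119.

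Jaeger, H. (2000). Observable operator models for discrete stochastic time series. \emph{Neural Comput.} 12.

Krener, A. J. (1988). Reciprocal diffusions and stochastic differential equations of second order. \emph{Stochastics} 24.

Lorig, M., Pagliarani, S. and Pascucci, A. (2015). Analytical expansions for parabolic equations. \emph{SIAM J. Appl. Math.} 75.

Maitra, T. and Bhattacharya, S. (2014). On Bayesian asymptotics in stochastic differential equations with random effects. arXiv:1407.3971.

Mandache, N. (2001). Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17.

Mohammadi, N., Santoro, L. and Panaretos, V. M. (2021). Nonparametric estimation for SDE with sparsely sampled paths: an FDA perspective. arXiv:2110.14433.

Ohn, I. and Lin, L. (2020). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. arXiv:2007.09284.

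Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. \emph{Ann. Probab.} 9.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Whitaker, G. A., Golightly, A., Boys, R. J. and Sherlock, C. (2017). Bayesian inference for diffusion-driven mixed-effects models. \emph{Bayesian Anal.} 12.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

\endgroup
\end{document}
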